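# On Nested Bayesian Networks, Reversed Penalties, and the Sample Size Needed by the Fisher Information Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** The Fisher information approximation (FIA) may penalize a Bayesian network less than one of its own subnetworks, and it then prefers the larger network whatever the data. We ask how many samples are needed to rule this out for all networks with at most $d$ parameters. Simulations by Zou and Roos suggest that about $d$ are enough. We prove that, for fully observed variables with a fixed common alphabet size $r$, the worst-case answer is quasi-polynomial: its natural logarithm is $\frac{r-1}{4r\ln r}(\ln d)^2+\Theta((\ln d)^{3/2})$. If the indegree is bounded by a fixed, sufficiently large $k$, the answer for large $d$ is $d^{(1-1/r)k+\Theta(\sqrt k)}$. If both networks are decomposable, $O(d)$ samples suffice. The lower bounds use a specially constructed subnetwork whose contribution to the Jeffreys prior is largest when one variable is an exact copy of another.

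**Keywords** Model Selection, Bayesian Networks, Fisher Information Approximation, Jeffreys Prior, NML.

## §1 Introduction

Adding an edge to a Bayesian network can never decrease its maximized likelihood. A model selection criterion must therefore charge for the edge, or the comparison is decided before any data are seen. BIC always does so. The Fisher information approximation (FIA) of Rissanen,[6] which refines BIC by a constant term, does so only when the sample is large enough.

Such reversed penalties were noticed by Navarro,[5] and for Markov sources by Roos and Zou.[8] Heck *et al.*[2] introduced the sample size at which the penalties of two models cross, and evaluated it numerically for some multinomial processing trees. For Bayesian networks the constant term is hard to evaluate, although Rodríguez[7] computed it for some special binary structures. Zou and Roos[12] estimated it by simulation and found reversals even with $10^5$ observations. They proposed, as an empirical rule of thumb, that FIA is safe when there are more observations than parameters. To our knowledge, the worst case over all network structures has not been studied.

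In this paper, we determine the asymptotic worst case. Our contributions are, first, an upper bound on the crossing point of any two nested networks. Second, we construct networks that match this bound in the leading term of its logarithm. Together these show that $d^{\Theta(\ln d)}$ observations are necessary and sufficient for networks with $d$ parameters, so no polynomial rule of thumb is valid in general. Even with binary variables and indegree at most eight, more than $d^4$ observations may be needed when $d$ is large. Third, we prove that for decomposable networks the rule of thumb does prevent reversals, up to a factor that depends only on the alphabet size.

## §2 The Reversal Threshold

In this section, we fix the notation and define the quantity under study. All variables are observed and take values in $\mathcal X=\{1,\dots,r\}$, where $r\ge2$ is fixed. We write $\alpha=(r-1)/2$ and $\ln^+x=\max(\ln x,0)$, and $\|\cdot\|$ is the largest absolute entry. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$ and may change from line to line. The constants in $O(\cdot)$ and $\Theta(\cdot)$ also depend only on $r$.

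### 2.1 The Fisher Information Integral

In a directed acyclic graph $G$, each node $w$ has a table with one row $\theta_{wj}$ for each configuration $j$ of its parents $\mathrm{pa}(w)$. Each row belongs to the simplex $\Delta$ of distributions on $\mathcal X$. The number of parameters is $d_G=(r-1)\sum_w r^{|\mathrm{pa}(w)|}$.

Let $\nu$ be the finite measure on $\Delta$ with Lebesgue density $\prod_b\theta_b^{-1/2}\ge1$. By the formula for the Jeffreys prior given by Kontkanen *et al.*,[3] the Fisher information integral is

$$\mathrm{FII}(G)=\int\sqrt{\det I(\theta)}\,d\theta=\int\prod_w\prod_j P_\theta(X_{\mathrm{pa}(w)}=j)^{\alpha}\,\nu(d\theta_{wj}).\tag{1}$$

The exponents in Eq. (1) add up to $d_G/2$. If all tables but one are fixed, each probability is a linear form, with nonnegative coefficients, in the entries of the remaining table.

FIA selects the network that maximizes the log-likelihood minus the penalty

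$$\mathrm{pen}_n(G)=\frac{d_G}{2}\ln\frac n{2\pi}+\ln\mathrm{FII}(G).$$

### 2.2 Nested Networks

We write $G\subset G'$ if $G$ is obtained from $G'$ by deleting one or more edges, and we put $\delta=d_{G'}-d_G$. Following Heck *et al.*,[2] define the *reversal threshold*

$$n^*(G,G')=2\pi\left(\frac{\mathrm{FII}(G)}{\mathrm{FII}(G')}\right)^{2/\delta}.\tag{2}$$

Then $\mathrm{pen}_n(G')-\mathrm{pen}_n(G)=\frac\delta2\ln(n/n^*)$. For $n<n^*$, FIA therefore prefers $G'$ on every data set.

The threshold also limits the accuracy of FIA as an approximation of the normalized maximum likelihood (NML). The NML normalizer $C_n^G$ is the sum of the maximized likelihoods over all data sets, so $C_n^G\le C_n^{G'}$. Hence, for $n<n^*$, the error $|\ln C_n-\mathrm{pen}_n|$ is at least $\frac\delta4\ln(n^*/n)$ for one of the two networks.

We denote by $n^*(d)$ the maximum of $n^*(G,G')$ over all pairs with $d_{G'}\le d$. We write $n^*(d,k)$ if the indegrees are also restricted to be at most $k$.

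If the missing edges are added one at a time, Eq. (2) shows that $\ln n^*(G,G')$ is a weighted average of the log-thresholds of the individual steps. For upper bounds it is thus enough to consider a single edge.

## §3 An Upper Bound on the Threshold

A new edge creates parameters whose contribution to Eq. (1) is small when their parent configurations are improbable. In this section, we bound how improbable these configurations can be.

### 3.1 Small Entries in a Table

Consider one table $\theta=(\theta_{jb})$ whose rows are probability vectors. By a *weight of degree at most $M$* we mean a function $H=\prod_iL_i^{m_i}$, where the $L_i$ are nonzero linear forms in $\theta$ with nonnegative coefficients, $m_i\ge0$, and $\sum_im_i\le M$.

**Lemma 3.1**

Let $H$ be a weight of degree at most $M$.

a) Let the rows have any length $\ge2$, and let $\theta$ have density proportional to $H\prod\theta_{jb}^{\beta_{jb}-1}$, with $\beta_{jb}>0$. There are numbers $M_j\ge0$ with $\sum_jM_j\le M$ such that, for all $j,b$ and $0<\eta\le1$,
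$$\beta_{jb}\,\mathbb E\ln^+(\eta/\theta_{jb})\le1+\eta\Big(M_j+\sum_{b'}\beta_{jb'}\Big).$$

b) Let the rows have length $r$, and let the law of $\theta$ be proportional to $H\prod_j\nu(d\theta_j)$. If $a_{jb}\ge0$ and $A=\sum a_{jb}>0$, then
$$\ln\mathbb E\prod_{j,b}\theta_{jb}^{a_{jb}}\ge-\Big(A-\sum_j\min_ba_{jb}\Big)\ln\Big(1+\frac MA\Big)-CA.$$

**Proof** For part (a), let $L_{ij}$ be the part of $L_i$ that involves row $j$. Put $n_j=\sum_im_iL_{ij}/L_i$ and $M_j=\mathbb En_j$. Then $\sum_jn_j\le M$.

Write $x=\theta_{jb}$, $\beta=\beta_{jb}$ and $B=\sum_{b'}\beta_{jb'}$. Condition on the other rows and on the ratios between the other entries of row $j$. The density of $x$ is then proportional to $x^{\beta-1}(1-x)^{B-\beta-1}h(x)$, where $h$ is the restriction of $H$.

Each $L_i$ has the form $c_0+c_1x+c_2(1-x)$ with nonnegative coefficients, and $L_{ij}=c_1x+c_2(1-x)$. It follows that $(1-x)h'/h\ge-n_j$.

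Let $f(x)=\ln^+(\eta/x)$. The function $x^\beta(1-x)^{B-\beta}h(x)f(x)$ vanishes at both ends of $[0,1]$. Integrating its derivative gives

$$0=\mathbb E\Big[f\cdot\Big(\beta-Bx+x(1-x)\frac{h'}h\Big)+x(1-x)f'\Big]\ge\beta\,\mathbb Ef-\mathbb E[xf\cdot(B+n_j)]-1.$$

Since $xf(x)\le\eta$, part (a) follows.

For part (b), let $\mathbb E_t$ refer to the law in part (a) with $\beta_{jb}=ta_{jb}+\frac12$. Differentiating the logarithm of its normalizing constant gives

$$-\ln\mathbb E\prod\theta_{jb}^{a_{jb}}=\int_0^1\mathbb E_t\Big[-\sum a_{jb}\ln\theta_{jb}\Big]dt.\tag{3}$$

Put $\eta=tA/(A+M)$ and $a_j=\sum_ba_{jb}$. Every row has an entry that is at least $1/r$, so

$$-\sum_ba_{jb}\ln\theta_{jb}\le a_j\ln r+\big(a_j-\min_ba_{jb}\big)\ln\frac1\eta+\sum_ba_{jb}\ln^+\frac\eta{\theta_{jb}}.$$

We have $a_{jb}/\beta_{jb}\le\min(2a_{jb},1/t)$. Part (a) therefore yields

$$a_{jb}\,\mathbb E_t\ln^+(\eta/\theta_{jb})\le2a_{jb}+\eta\,(M_j/t+a_j+ra_{jb}).$$

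The right side sums over $j,b$ to at most $(2+3r)A$. Substituting in Eq. (3) and using $\int_0^1\ln(1/t)\,dt=1$ completes the proof. ■

### 3.2 Adding One Edge

**Proposition 3.2**

Let $G'$ be obtained from $G$ by adding an edge $u\to v$. Let $v$ have $k$ parents in $G'$, so that $\delta=(r-1)^2r^{k-1}$, and let $d=d_{G'}$. Then

$$\ln n^*(G,G')\le\Big(\big(1-\tfrac1r\big)k+\sqrt k+2\Big)\ln\frac{2d}\delta+Ck.$$

**Proof** Let $S$ be the parent set of $v$ in $G$, and put $q=r^{k-1}$. List $S\cup\{u\}$ in topological order as $w_1,\dots,w_k$, and denote its configurations by $x\in\mathcal X^k$. We also write $x=(s,a)$, where $a$ is the value of $u$. Let $R$ be the product of the probability factors in Eq. (1) over the nodes other than $v$. All integrals below are over the tables of $G$, with the measure $\nu$ on every row.

*Step 1: the smaller network.* Since $P(s)\le r\max_aP(s,a)$,

$$\prod_sP(s)^\alpha\le r^{\alpha q}\sum_{\phi:\mathcal X^S\to\mathcal X}\ \prod_sP(s,\phi(s))^\alpha.$$

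There are $r^q$ functions $\phi$. Hence the graph $\Omega_0\subset\mathcal X^k$ of one of them satisfies

$$\mathrm{FII}(G)\le C^\delta J_0,\qquad J_0=\int R\prod_{x\in\Omega_0}P(x)^\alpha.\tag{4}$$

Let $\Omega=\mathcal X^k\setminus\Omega_0$ and $A=\alpha|\Omega|=\delta/2$. For $1\le i\le k$, define

$$J_i=\int R\prod_{x\in\Omega_0}P(x)^\alpha\prod_{x\in\Omega}P(x_1,\dots,x_i)^\alpha.$$

*Step 2: the larger network.* Put $\varepsilon=\delta/(2d)\le\frac12$. In the integral for $G'$, identify row $(s,1)$ of $v$ with the row $\theta_{vs}$ of $G$. Restrict each of the $(r-1)q$ other rows $(s,a)$ to the set $(1-\varepsilon)\theta_{vs}+\varepsilon\Delta$, whose $\nu$-measure is at least $c\varepsilon^{r-1}$.

Every joint probability is then at least $1-\varepsilon$ times its value in $G$. So $R$ is multiplied by at least $(1-\varepsilon)^{d/2}\ge e^{-\delta/2}$. The probabilities $P(x)$ do not depend on the table of $v$. Therefore

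$$\mathrm{FII}(G')\ge(c\delta/d)^\delta J_k.\tag{5}$$

*Step 3: one parent at a time.* Fix all tables except the table $\theta$ of $w_i$. The probabilities $P(x_1,\dots,x_{i-1})$ do not depend on $\theta$. Thus the integrand of $J_{i-1}$ is a constant times a weight of degree at most $d/2$.

For a configuration $\sigma$ of $w_1,\dots,w_{i-1}$, the numbers $\pi^\sigma_j=P(X_{\mathrm{pa}(w_i)}=j\mid\sigma)$ do not depend on $\theta$ either. By the inequality of arithmetic and geometric means,

$$P(X_{w_i}=b\mid\sigma)=\sum_j\pi_j^\sigma\theta_{jb}\ge\prod_j\theta_{jb}^{\pi_j^\sigma}.$$

Let $A_{\sigma b}$ be $\alpha$ times the number of $x\in\Omega$ that begin with $(\sigma,b)$. We apply Lemma 3.1(b) with $a_{jb}=\sum_\sigma\pi_j^\sigma A_{\sigma b}$. These exponents sum to $A$, and $\sum_j\min_ba_{jb}\ge\sum_\sigma\min_bA_{\sigma b}$. The resulting bound does not depend on the fixed tables, so

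$$\ln\frac{J_i}{J_{i-1}}\ge-\Big(A-\sum_\sigma\min_bA_{\sigma b}\Big)\ln\frac{2d}\delta-CA.\tag{6}$$

*Step 4: summing over the parents.* Let $x$ be uniform on $\mathcal X^k$, and let $g_i=\Pr(x\in\Omega\mid x_1,\dots,x_i)$. Then $g_i$ is a martingale with mean $1-1/r$, and $A_{\sigma b}=\alpha r^{k-i}g_i(\sigma,b)$. We have $\alpha r^k\le2A$ and

$$\min_bg_i(\sigma,b)\ge g_{i-1}(\sigma)-\sum_b|g_i(\sigma,b)-g_{i-1}(\sigma)|.$$

Consequently,

$$\sum_\sigma\min_bA_{\sigma b}\ge A/r-2A\,\mathbb E|g_i-g_{i-1}|.$$

Martingale increments are orthogonal, so $\sum_i\mathbb E|g_i-g_{i-1}|\le\sqrt{k\operatorname{Var}g_k}\le\sqrt k/2$. Summing Eq. (6) over $i$ gives

$$\ln\frac{J_0}{J_k}\le\frac\delta2\Big[\Big(\big(1-\tfrac1r\big)k+\sqrt k\Big)\ln\frac{2d}\delta+Ck\Big].$$

The claim now follows from Eqs. (2), (4) and (5). ■

## §4 Networks That Favor Exact Copies

The product of parent probabilities that a node contributes to Eq. (1) is largest when its parents are uniformly distributed. One might therefore expect Proposition 3.2 to be far too pessimistic. In this section, we show that it is not.

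Suppose that many variables depend on a pair $(y,z)$, and that their children push them towards pairwise independence. This constrains their parameters once for each value that $(y,z)$ actually takes. More volume therefore remains when $z$ is a copy of $y$.

The underlying principle comes from singular learning theory; see Watanabe,[11] and Rusakov and Geiger[10] for naive Bayes models with a hidden class. It also resembles the emptying of redundant mixture components described by Rousseau and Mengersen.[9] Those results concern posteriors in models with hidden variables. Here we produce the effect in the prior of a fully observed network.

### 4.1 Probes and Sensors

A *gadget* on $(y,z)$ is a set of additional non-root nodes whose parents lie in the gadget or in $\{y,z\}$, and whose children lie in the gadget. Integrating its tables out of Eq. (1) leaves a continuous *factor* $\Phi(Q)$, where $Q$ is the $r\times r$ joint distribution of $(y,z)$. The factors of different gadgets multiply. If the gadget has $2D$ parameters, then

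$$Q\ge\lambda Q'\text{ entrywise}\quad\Longrightarrow\quad\Phi(Q)\ge\lambda^D\Phi(Q').\tag{7}$$

A *probe* on a set $Y$ is a childless node with parent set $Y$. Up to a constant, it contributes $\psi_Y=\prod_j(r^{|Y|}P(X_Y=j))^\alpha$. Let $|Y|\le2$, and let $t$ be the distance of the law of $X_Y$ from the uniform law. Expanding the logarithm, whose linear terms cancel, gives

$$\psi_Y\le e^{-ct^2}\ \text{ always},\qquad\psi_Y\ge e^{-Ct^2}\ \text{ for small }t.\tag{8}$$

Let $h=r(r-1)+1$. A *sensor* is the gadget consisting of:

- nodes $A_1,\dots,A_h$ with parent $y$ and tables $U_1,\dots,U_h$;
- nodes $B_1,\dots,B_h$ with parent $z$ and tables $V_1,\dots,V_h$;
- an output $W$, whose parents are all the $A_i$ and $B_i$, with table $\Gamma$;
- $2r+1$ probes on each $\{y,A_i\}$ and on each $\{z,B_i\}$, and one probe on $\mathrm{pa}(W)\cup\{W\}$.

Its maximum indegree is $k_0=2r(r-1)+3$. Its *response* $w\in\Delta^{r^2}$ lists the conditional laws $w(a,b)$ of $W$ given $(y,z)=(a,b)$.

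After the tables of the probes are integrated out, the sensor's part of Eq. (1) is a measure on $(U,V,\Gamma)$. We consider the image of this measure on the responses.

**Lemma 4.1**

a) For every $Q$, the image measure has a Lebesgue density $f_Q\le C$.

b) There is a neighborhood of the constant uniform response on which $f_Q\ge c$, whenever all marginal probabilities of $Q$ are at least $1/(2r)$.

**Proof** Because of the probes, the density of $(U,V,\Gamma)$ is at most $C$ times the product of all entries of the $U_i$ and $V_i$, each raised to the power $r(r-1)$. Here we use $\alpha-\frac12\ge0$ and $(2r+1)\alpha-\frac12\ge r(r-1)$.

Fix $U,V$, and choose $i$ to maximize $D_i=|\det U_i\det V_i|$. Select the $r^2$ rows of $\Gamma$ in which $A_{i'}=B_{i'}=1$ for all $i'\ne i$, and fix the other rows. The response is an affine function of the selected rows, with matrix $\mathrm{diag}(\lambda)(U_i\otimes V_i)$, where $\lambda_{ab}=\prod_{i'\ne i}U_{i'}(a,1)V_{i'}(b,1)$. The Jacobian is

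$$\Big(D_i\prod_{i'\ne i}\prod_aU_{i'}(a,1)V_{i'}(a,1)\Big)^{r(r-1)}.$$

Dividing by the Jacobian and integrating out the remaining variables gives

$$f_Q\le C\int(\max_iD_i)^{-r(r-1)}\,dU\,dV\le C\Big(\int|\det U_1|^{-r(r-1)/h}\,dU_1\Big)^{2h}.$$

Up to a constant, $|\det U_1|$ is the product, over the rows after the first, of the distance from that row to the affine hull of the preceding rows. Since $r(r-1)/h<1$, integrating the rows in reverse order shows that the integral is finite. This proves part (a).

For part (b), restrict all $U_i,V_i$ to a small neighborhood of a fixed invertible stochastic matrix with positive entries. Select rows using $i=1$, and restrict the other rows of $\Gamma$ to be nearly uniform. The affine map has a uniformly bounded inverse, and a uniform $\Gamma$ gives the uniform response. Thus every response close enough to uniform comes from selected rows that are nearly uniform. On this set the density is bounded below and the Jacobian is bounded above. ■

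### 4.2 Many Sensors

Take $N>r^3$ sensors with outputs $W_1,\dots,W_N$. Add $m$ probes on each of $\{y\}$, $\{z\}$ and $\{W_i,W_j\}$, $i<j$. Up to a multiplier that does not depend on $Q$, the factor of this gadget is

$$F_m(Q)=\psi_{\{y\}}^m\psi_{\{z\}}^m\int\prod_{i<j}\psi_{\{W_i,W_j\}}^m\prod_if_Q(w_i)\,dw_i.$$

Let $I$ be the $r\times r$ identity matrix, and let $\mathcal P$ be the set of permutation matrices divided by $r$.

**Lemma 4.2**

Put $\kappa=N(r^2-1)/4$ and $\kappa'=(r-1)(N-r^3(r+2))/4$, and let $\tau>0$. For large $m$, with constants that may also depend on $N$ and $\tau$:

a) $F_m(Q)\ge cm^{-\kappa}$ if $\|Q-I/r\|\le m^{-1/2}$;

b) $F_m(Q)\le Cm^{-\kappa-\kappa'}$ if the distance from $Q$ to $\mathcal P$ is at least $\tau$.

**Proof** For a cell $x\in\mathcal X^2$, let $\xi_i(x)$ be $w_i(x)$ minus the uniform vector. Put $\bar\xi_i=\sum_xQ(x)\xi_i(x)$. The outputs are independent given $(y,z)$, so

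$$P(W_i=b,W_j=b')-\frac1{r^2}=\frac{\bar\xi_{ib}+\bar\xi_{jb'}}r+\sum_xQ(x)\xi_{ib}(x)\xi_{jb'}(x).\tag{9}$$

For part (a), put $t=m^{-1/2}$. Restrict $\xi_i(x)$ to a fixed small ball for off-diagonal $x$, and to a ball of radius $\sqrt t$ for $x=(a,a)$ with $a\ge2$. Restrict $\xi_i(1,1)$ by the condition $\|\bar\xi_i\|\le t$, which implies $\|\xi_i(1,1)\|\le C\sqrt t$.

By Lemma 4.1(b), these responses have measure at least $ct^{(r-1)^2/2+(r-1)}=ct^{(r^2-1)/2}$ per sensor. Off-diagonal cells have mass at most $t$, so Eq. (9) is at most $Ct$ in absolute value. By Eq. (8), the added probes together contribute at least $c$. This proves part (a).

For part (b), note that a distribution with uniform marginals and at most $r$ nonzero cells belongs to $\mathcal P$. By compactness, there is a $\tau'>0$, depending only on $r$ and $\tau$, such that one of two cases holds.

*Case I: a marginal of $Q$ is at distance at least $\tau'$ from uniform.* Then $F_m(Q)\le Ce^{-cm}$ by Eq. (8).

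*Case II: some $r+1$ cells of $Q$ each have mass at least $\tau'$.* Let $Z$ be the largest absolute value of Eq. (9) over $i<j$ and $b,b'$, and suppose that $Z\le t$. Summing over $b'$ gives $\|\bar\xi_i\|\le rt$, so the last sum in Eq. (9) is at most $3t$ in absolute value. The vectors

$$v_i=\big(\sqrt{Q(x)}\,\xi_{ib}(x)\big)_{x,b}\in\mathbb R^{r^3}$$

therefore satisfy $|\langle v_i,v_j\rangle|\le3rt$ for $i\ne j$. At most $r^3$ of them have $\langle v_i,v_i\rangle>3r^4t$. Otherwise $r^3+1$ of them would have a strictly diagonally dominant Gram matrix and would be linearly independent.

For each remaining sensor, $\|\xi_i(x)\|\le C\sqrt t$ on the $r+1$ cells. Moreover, given the response on all other cells, the bound on $\bar\xi_i$ confines it on the last of these cells to a ball of radius $Ct$. By Lemma 4.1(a), such responses have measure at most $Ct^{r(r-1)/2+(r-1)}$.

A union bound over the exceptional sensors shows that, for every $t>0$, the set $\{Z\le t\}$ has measure at most

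$$Ct^{(N-r^3)(r-1)(r+2)/2}=Ct^{2(\kappa+\kappa')}.$$

By Eq. (8), the pair probes contribute at most $e^{-cmZ^2}$. Integrating this against the last bound proves part (b). ■

### 4.3 An Exact Maximum

Lemma 4.2 only places the maximum of the factor near $\mathcal P$. We need it exactly at a deterministic table, with a linear decrease away from it. This is achieved by inserting one noisy step.

Write $Q=\mathrm{diag}(p)T$, where $p$ is the law of $y$ and $T$ is the table of $z$ given $y$. Let $\mathrm{err}(T)$ be the minimum, over permutations, of the sum of the entries of $T$ outside the permutation.

**Proposition 4.3**

There is a gadget, depending only on $r$ and of maximum indegree $k_0$, whose factor satisfies

$$\Phi(p,T)\le\Phi^*\exp\Big(-\frac{\mathrm{err}(T)}{2r}\Big)\quad\text{for all }p,T,$$

where $\Phi^*=\Phi(p^*,I)>0$ for some strictly positive $p^*$.

**Proof** Add a child $z'$ of $z$ with table $\Lambda$, three probes on $\{z,z'\}$, and the gadget of Sec. 4.2 on $(y,z')$. Up to a constant multiplier,

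$$\Phi(p,T)=\int\omega(pT)\,g(\Lambda)\,F_m(\mathrm{diag}(p)T\Lambda)\,d\Lambda,$$

where $\omega(p)=\prod_ap_a^{(3r+1)\alpha}$ and $g(\Lambda)=\prod_{a,b}\max(\Lambda_{ab},0)^{3\alpha-1/2}$. Both exponents are at least one, so $\omega$ and $g$ are Lipschitz on bounded sets.

Let $p^*$ maximize $\Phi(p,I)$. It is strictly positive because $\omega$ vanishes on the boundary of $\Delta$. Take $p$ uniform and the off-diagonal entries of $\Lambda$ at most $m^{-1/2}$. Lemma 4.2(a) then gives $\Phi^*\ge cm^{-\kappa-B}$, where $B=r(r-1)(6\alpha+1)/4$.

Fix $N$ so that $\kappa'>B$. By Lemma 4.2(b), as $m\to\infty$,

$$F_m=o(\Phi^*)\ \text{ uniformly outside any fixed neighborhood of }\mathcal P.\tag{10}$$

We will choose a small $\tau\le1/(4r)$ depending only on $r$, and then a large $m$. Write $\epsilon=\mathrm{err}(T)\le r$.

*Case I: $\epsilon\ge\tau$.* A product $T\Lambda$ of stochastic matrices is a permutation matrix only if $T$ is one. By compactness, $\mathrm{diag}(p)T\Lambda$ stays outside a fixed neighborhood of $\mathcal P$. By Eq. (10), for large $m$ we have $\Phi(p,T)\le\Phi^*/2\le\Phi^*e^{-\epsilon/(2r)}$.

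*Case II: $\epsilon<\tau$.* The factor is unchanged by relabeling the values of $z$, so we may assume that the nearest permutation is $I$. Substituting $L=T\Lambda$ gives an integral over all stochastic matrices $L$:

$$\Phi(p,T)=\int\rho_T\,F_m(\mathrm{diag}(p)L)\,dL,\qquad\rho_T=\omega(pT)\,g(T^{-1}L)\,|\det T|^{1-r}.$$

Call $(p,L)$ *near* if $p$ is within $\tau$ of uniform and $L$ is within $\tau$ of a permutation matrix. We claim that $\rho_T\le(1-\epsilon)\rho_I$ for near pairs.

Since $g$ is invariant under column permutations, we may assume that $\|L-I\|\le\tau$. We may also assume that $\Lambda=T^{-1}L$ is nonnegative, since otherwise $\rho_T=0$. Then $\Lambda_{bb}\ge L_{bb}-\epsilon\ge\frac12$ and $(1-\epsilon)\Lambda_{bb}\le L_{bb}$. For $a\ne b$, using $L_{ab}\le\tau$,

$$(1-\epsilon)\Lambda_{ab}\le L_{ab}-\frac{T_{ab}}2\le L_{ab}\Big(1-\frac{T_{ab}}{2\tau}\Big).$$

The quantities $\omega(pT)/\omega(p)$ and $|\det T|^{1-r}$ are at most $e^{C\epsilon}$. Multiplying these inequalities gives $\rho_T\le\rho_I\exp(C\epsilon-\epsilon/(2\tau))$, with $C$ independent of $\tau$. The claim follows by choosing $\tau$ small.

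For the other pairs, Lipschitz continuity gives $\rho_T\le(1-\epsilon)\rho_I+C\epsilon$, and Eq. (10) applies. Hence, for large $m$,

$$\Phi(p,T)\le(1-\epsilon)\Phi(p,I)+\epsilon\cdot o(\Phi^*)\le(1-\epsilon/2)\Phi^*,$$

which concludes Case II. ■

### 4.4 A Lower Bound on the Threshold

Let $K\ge1$, $q=r^K$ and $M\ge2q$. The network $G$ consists of:

- a root $y$ with children $z_1,\dots,z_K$;
- $M$ copies of the gadget of Proposition 4.3 on each pair $(y,z_i)$;
- a childless node $v$ with parents $z_1,\dots,z_K$.

The network $G'$ has the additional edge $y\to v$. We have $\delta=(r-1)^2q$ and $d_{G'}\le CKM$. The maximum indegree of $G'$ is $\max(K+1,k_0)$.

For $s\in\mathcal X^K$, let $\mathrm{top}(s)$ be the number of occurrences of its most frequent value. Let $b_K$ be the average of $\mathrm{top}(s)-K/r$ over all $s$. This is at least the mean positive part of a centered $\mathrm{Bin}(K,1/r)$ variable, so $b_K\ge c\sqrt K$ by the central limit theorem.

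**Proposition 4.4**

These networks satisfy $\ln n^*(G,G')\ge\gamma_K\ln(M/q)-CK$, where

$$\gamma_K=\Big(1-\frac1r\Big)K+\frac{b_K}{r-1}-\frac{2(rK+1)}{(r-1)r^K}\ \ge\ \Big(1-\frac1r\Big)K+c\sqrt K-3.$$

**Proof** Put $\eta=q/M\le\frac12$. Let $p$ be the law of $y$ and $T_i$ the table of $z_i$, so that $P(s,a)=p_a\prod_iT_i(a,s_i)$.

We start with $G'$. At least $r(r-1)$ entries of $T_i$ are at most $\mathrm{err}(T_i)$. Therefore

$$\prod_{s,a}P(s,a)^\alpha\le\prod_i\prod_{a,b}T_i(a,b)^{\alpha q/r}\le\prod_i\mathrm{err}(T_i)^{\delta/2}.$$

We also have $\sup_{\epsilon\ge0}\epsilon^{\delta/2}e^{-M\epsilon/(2r)}\le(C\eta)^{\delta/2}$. Proposition 4.3 thus gives

$$\mathrm{FII}(G')\le C^{qK}(\Phi^*)^{MK}\eta^{K\delta/2}.\tag{11}$$

For $G$, restrict $p$ to $(1-\eta)p^*+\eta\Delta$. Restrict each $T_i$ to the matrices $(1-\eta)I+\eta\Xi$, where $\Xi$ is stochastic with all entries at least $1/(2r)$. This region has measure at least $(c\eta)^{(r-1)(rK+1)}$.

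On this region, Eq. (7) shows that the gadgets contribute at least

$$(1-\eta)^{2DMK}(\Phi^*)^{MK}\ge c^{qK}(\Phi^*)^{MK}.$$

The probability factors of the nodes $z_i$ contribute at least $c^K$. Taking $a$ to be the most frequent value in $s$ gives $P(s)\ge P(s,a)\ge c^K\eta^{K-\mathrm{top}(s)}$. Since $\alpha q=\delta/(2(r-1))$, we obtain

$$\mathrm{FII}(G)\ge c^{qK}(\Phi^*)^{MK}\,\eta^{\frac\delta2\left(\frac Kr-\frac{b_K}{r-1}\right)+(r-1)(rK+1)}.\tag{12}$$

Substituting Eqs. (11) and (12) in Eq. (2) proves the claim. ■

## §5 The Worst-Case Threshold

We can now combine the upper and lower bounds.

**Theorem 5.1**

Let the alphabet size $r\ge2$ be fixed.

a) As $d\to\infty$,
$$\ln n^*(d)=\frac{r-1}{4r\ln r}(\ln d)^2+\Theta\big((\ln d)^{3/2}\big).$$

b) For every fixed $k\ge2r(r-1)+3$ and all sufficiently large $d$,
$$d^{(1-1/r)k+c\sqrt k-4}\le n^*(d,k)\le d^{(1-1/r)k+\sqrt k+3}.$$

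c) For $r=2$ and all sufficiently large $d$, we have $n^*(d,8)>d^4$.

Note that all three lower bounds are attained by networks that differ in a single edge.

**Proof** By Sec. 2.2, the upper bounds need only be checked for one added edge. In Proposition 3.2 we have $r^{k-1}\le\delta\le d$. Hence $k=O(\ln d)$ and $\ln(2d/\delta)\le\ln d-k\ln r+C$. Since

$$k(\ln d-k\ln r)\le\frac{(\ln d)^2}{4\ln r},$$

the upper bound in part (a) follows. The upper bound in part (b) is immediate from the same proposition.

For the lower bounds, use Proposition 4.4 with $M=\lfloor cd/K\rfloor$, so that $d_{G'}\le d$. In part (a), take $K=\lfloor\ln d/(2\ln r)\rfloor$. Then $\ln(M/q)=\frac12\ln d-O(\ln\ln d)$, and

$$\ln n^*(d)\ge\frac{r-1}{4r\ln r}(\ln d)^2+c(\ln d)^{3/2}-O(\ln d\,\ln\ln d).$$

In parts (b) and (c), take $K=k-1$, so that $\ln(M/q)=(1-o(1))\ln d$. Part (b) follows from the bound on $\gamma_K$. For $r=2$ we have $k_0=7$ and $b_7=35/32$, so $\gamma_7=\frac72+\frac{35}{32}-\frac{15}{64}>4.35$. This proves part (c). ■

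## §6 Decomposable Networks

The sensors rely on nodes whose parents are not adjacent. In this section, we consider *decomposable* networks, in which any two parents of a node are adjacent. Here the rule of thumb has the right order.

We use the following standard facts; see Frydenberg and Lauritzen[1] and Lauritzen.[4]

- A decomposable network has a chordal skeleton, which determines the model and hence $d_G$ and $\mathrm{FII}(G)$.
- A chordal graph can be oriented as a decomposable network with any prescribed clique first, in any order.
- Two nested chordal graphs are joined by a sequence of chordal graphs in which each step adds one edge. The added edge lies in exactly one maximal clique of the new graph.

**Proposition 6.1**

If $G\subset G'$ are both decomposable, then $n^*(G,G')\le Cd_{G'}$.

**Proof** We may assume that the skeletons differ in one edge $uv$, which lies in a unique maximal clique $S\cup\{u,v\}$. Put $d=d_{G'}$. Orient $G'$ with $S,u,v$ first, and obtain $G$ by deleting $u\to v$.

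No later node has both $u$ and $v$ as parents. If a later node $w$ has a parent outside the clique, its last parent $w'$ satisfies $\mathrm{pa}(w)\subseteq\mathrm{pa}(w')\cup\{w'\}$. By induction, the factors of all later nodes depend on the law of the clique only through its marginals on $S\cup\{u\}$ and $S\cup\{v\}$.

Given $X_S=s$, let $\pi$ be the joint law of $(u,v)$, and let $p^s,\tilde p^s$ be its marginals. In Eq. (1), the corresponding rows of $u$ and $v$ contribute $P(s)^{(r^2-1)/2}\prod\pi_{ab}^{-1/2}d\pi$ in $G'$. In $G$ they contribute $P(s)^{r-1}\nu(dp^s)\nu(d\tilde p^s)$. Integrating over $\pi$ with fixed marginals gives

$$\frac{\mathrm{FII}(G')}{\mathrm{FII}(G)}=\mathbb E\prod_sP(s)^{(r-1)^2/2}\chi(p^s,\tilde p^s),\qquad\chi(p,\tilde p)=\int\Big(\frac{\prod_ap_a\prod_b\tilde p_b}{\prod_{a,b}\pi_{ab}}\Big)^{1/2}d\pi.\tag{13}$$

The expectation is under the Jeffreys prior of $G$. The integral is over the couplings of $p$ and $\tilde p$, in the coordinates $\pi_{ab}$ with $a,b<r$.

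Let $\mu$ be the smallest entry of $p$ and $\tilde p$. Choose an extreme point $\pi^0$ of the set of nonnegative matrices with row sums $p_a-\mu$ and column sums $\tilde p_b-\mu$. Its support lies in a spanning tree of the complete bipartite graph on rows and columns. The couplings $\pi^0+\mu\zeta$, with $\zeta$ doubly stochastic, have volume $c\mu^{(r-1)^2}$.

In these couplings, the $(r-1)^2$ entries outside the tree are at most $\mu$. Root the tree at a row with $p_a\ge1/r$. Each tree entry is at most the marginal probability of its endpoint farther from the root. So the product of the tree entries is at most $r\prod p_a\prod\tilde p_b$. Consequently,

$$\chi(p,\tilde p)\ge c\mu^{(r-1)^2/2}.$$

If $\mu_s$ is the value of $\mu$ at $s$, then $P(s)\mu_s$ is the smallest of the $2r$ probabilities $P(s,X_u=a)$ and $P(s,X_v=b)$.

Regard the joint law of $S\cup\{u\}$ as a single row, of length at most $d$. Given the other tables, its density under the Jeffreys prior of $G$ has the form in Lemma 3.1(a), with all $\beta$ equal to $\frac12$ and degree at most $d/2$. Taking $\eta=1/d$ gives

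$$\mathbb E\ln^+\frac1{d\,P(s,X_u=a)}\le4.$$

The same holds for $v$, so $\mathbb E\ln(P(s)\mu_s)\ge-\ln d-8r$. By Jensen's inequality, the ratio in Eq. (13) is at least $(c/d)^{\delta/2}$. ■

A binary example shows that the linear order cannot be improved. Let $G'$ be complete on $l$ nodes, let $G$ omit the edge between the last two, and put $q=2^{l-2}$. Then $\delta=q$ and $d_{G'}=4q-1$. Dirichlet integrals give

$$\mathrm{FII}(G')=\frac{\pi^{2q}}{\Gamma(2q)},\qquad\mathrm{FII}(G)=\frac{\pi^{2q}\,\Gamma(3/2)^q}{\Gamma(3q/2)}.$$

By Stirling's formula, $n^*(G,G')/d_{G'}\to16\pi^2/(27e)\approx2.15$.

## §7 Conclusions

We studied the sample size below which FIA prefers a Bayesian network to one of its subnetworks regardless of the data. For a fixed alphabet, the main findings are: *i*) the worst-case threshold is $d^{\Theta(\ln d)}$, with an explicit leading constant in the exponent; *ii*) for a fixed, large indegree bound $k$, it grows as $d^{(1-1/r)k+\Theta(\sqrt k)}$; *iii*) for decomposable networks, it is $O(d)$.

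The large thresholds arise because the constant term is not local. In Sec. 4.4, the likelihood ratio between $G$ and $G'$ involves only $v$ and its parents. The difference in penalties is nevertheless driven by gadgets that are common to both networks and are neither ancestors nor descendants of $v$. The difference in BIC penalties is unaffected by such nodes.

These are worst-case results. The networks are specially built, the constants are large, and nothing here conflicts with the observation of Zou and Roos[12] that their rule works well on the random networks they tested. Also, exceeding the threshold only guarantees that the penalties are correctly ordered. It does not guarantee that they are close to the NML penalties.

It remains open to find the exact exponent for each fixed $k$, and in particular the smallest indegree at which the threshold becomes superlinear.
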